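\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ubar}{\bar{\mathbf{u}}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bga}{\boldsymbol{\gamma}}
\newcommand{\bDe}{\boldsymbol{\Delta}}
\newcommand{\Hh}{\widehat{H}}
\newcommand{\avg}[1]{\langle #1\rangle}
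\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Ensemble Specific Covariance Correction in Linear Ensemble Kalman Inversion: A Sharp Convergence Threshold, Prescribed Limit Sets and Endless Orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how different the covariance correction factors of the individual members may be before Ensemble Kalman Inversion stops converging. We study the iteration EnKI-MC (II) of Krishnanunni et al.\ for linear forward maps and unperturbed data, with factors that are at least one and tend to one. Let the factors at iteration $k$ differ by at most $h(k)/\sqrt{k}$, where $h$ is nondecreasing and $t^{-1/4}h(t)$ is eventually nonincreasing. We prove that the iterates converge for all problems, initial ensembles and such factors if and only if $\sum_k 1/(k\,h(k)^2)=\infty$. Beyond this threshold the long-time behavior can be prescribed, provided that the forward map has rank at least two on the ensemble and the initial ensemble is sufficiently concentrated. Any nonempty compact connected subset of a lower level set of the misfit, within the affine hull of the ensemble, can then be the limit set of the mean. If the problem is also underdetermined on that hull, the mean can be sent to any least-squares solution in it, or to infinity. Finally, for differences $O(k^{-a})$ with $0\le a<1/2$, the path of the mean in data space has length $o(k^{(1-2a)/4})$. The exponent is optimal, as is shown by three members that collapse and yet circle the solution of the two-dimensional identity problem forever. The factors in our examples are designed for the purpose. The particular rule of Krishnanunni et al.\ lies on the convergent side of the threshold.
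\end{abstract}

\section{Introduction}

Ensemble Kalman methods replace derivatives of a model by sample covariances. They were developed for data assimilation \cite{evensen}, and Iglesias et al.\ \cite{ils} formulated an iterative version for inverse problems, the Ensemble Kalman Inversion (EnKI). For a linear forward map $A$, data $\bd$ and a positive definite noise covariance $\Sigma$, EnKI moves $N$ members $\bu^{(1)},\dots,\bu^{(N)}$ so as to reduce the misfit
\[
\J(\bu)=\tfrac12\big|\Sigma^{-1/2}(\bd-A\bu)\big|^2 .
\]

The linear theory with unperturbed data is well developed. Schillings and Stuart \cite{ss} proved collapse and convergence in data space for the continuous-time limit. Bungert and Wacker \cite{bw} solved the dynamics in parameter space and identified the limit as a minimum-norm solution determined by the initial ensemble. Qian and Beattie \cite{qb} treated the discrete iteration and obtained the residual rate $k^{-1/2}$. Since this rate is slow, many modifications have been proposed. Chada and Tong \cite{ct} and Iglesias and Yang \cite{iy} vary a step size that all members share. Vernon et al.\ \cite{vbd} and Herty et al.\ \cite{hpv} add inertia.

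Recently, Krishnanunni et al.\ \cite{kwbn} proposed to let each member multiply the sample covariance by its own factor:
\begin{equation}\label{iter}
\bu_{k+1}^{(i)}=\bu_k^{(i)}+\alpha_k^{(i)}C_kA^T\big(\Sigma+\alpha_k^{(i)}AC_kA^T\big)^{-1}\big(\bd-A\bu_k^{(i)}\big),\qquad k=1,2,\dots
\end{equation}
Here $C_k=\frac1N\sum_i(\bu_k^{(i)}-\ubar_k)(\bu_k^{(i)}-\ubar_k)^T$, $\ubar_k$ is the mean, and the step size is absorbed in $\Sigma$. They call the scheme EnKI-MC (I) when the factors are common to all members and EnKI-MC (II) otherwise. Their convergence result \cite[Theorem 2]{kwbn} concerns EnKI-MC (I). Besides hypotheses on the trajectory, it requires
\begin{equation}\label{adm}
\alpha_k^{(i)}\ge1,\qquad \lim_{k\to\infty}\alpha_k^{(i)}=1 .
\end{equation}
We call such factors \emph{admissible}. EnKI-MC (II) had the smallest error in all four of their experiments, but its convergence is assumed in \cite{kwbn} rather than proved. The assumption is plausible: no member ever increases its misfit, and the update approaches that of vanilla EnKI.

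In this work we show that \eqref{adm} is far from sufficient, and we find what has to be added. The deciding quantity is the \emph{gap}
\[
\theta_k=\max_i\alpha_k^{(i)}-\min_i\alpha_k^{(i)} .
\]
Section \ref{sec_normal} reduces \eqref{iter} to a normal form. In section \ref{sec_conv}, Theorem \ref{thm_conv} proves convergence when $\theta_k\le h(k)/\sqrt k$ with $h$ regular and $\sum_k1/(kh(k)^2)=\infty$. Section \ref{sec_steer} shows that larger gaps act as a control on the covariance, strong enough to dictate the direction in which the mean moves. A concentrated ensemble can be led along any sufficiently slow descent curve that starts in its own direction of motion (Theorem \ref{thm_track}). When the series converges and the rank is at least two, this lets us prescribe the limit set of such an ensemble inside a lower level set of $\J$ (Theorem \ref{thm_univ}). In particular, the bound
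\[
\theta_k\le (1+\log k)^p/\sqrt k,\qquad p\ge 0,
\]
guarantees convergence for admissible factors exactly when $p\le1/2$. Section \ref{sec_length} asks how far the mean can travel in data space in $k$ iterations. Theorem \ref{thm_length} gives the optimal exponent, which is $1/4$ under \eqref{adm} alone. We are not aware of published convergence or nonconvergence theorems for \eqref{iter} with unequal factors. Related counterexamples in optimization are discussed in Remark \ref{rem_related}.

\section{Derivation of a normal form for EnKI-MC (II)}\label{sec_normal}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $|\bx|_{C^{-1}}^2=\bx^TC^{-1}\bx$, and $\avg{\cdot}$ for the average over the members. We set $\alpha_k=\min_i\alpha_k^{(i)}$ and $\bar\alpha=\sup_{i,k}\alpha_k^{(i)}$. When a single step is discussed, we drop $k$ and mark the next iterate with $+$.

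Since $CA^T(\Sigma+\alpha ACA^T)^{-1}=(I+\alpha CA^T\Sigma^{-1}A)^{-1}CA^T\Sigma^{-1}$, the step \eqref{iter} is equivalent to
\begin{equation}\label{implicit}
\bu_+^{(i)}=\bu^{(i)}-\alpha^{(i)}C\,\nabla\J(\bu_+^{(i)}).
\end{equation}
The increments lie in the range of $C$. Hence the affine hulls $\D_k$ of the ensembles are nested, which is the subspace property of \cite{ils}. They are therefore equal to one affine space $\D_\infty$ from some iteration on.

Equation \eqref{implicit} keeps its form in any affine coordinates on an affine space that contains the ensemble. On $\D_1$, or on $\D_\infty$ for large $k$, we choose coordinates $\bu=(\br,\bz)\in\R^\nu\times\R^{n-\nu}$ in which $\J$ minus its minimum over that space equals
\[
\Phi(\bu)=\tfrac12|\br|^2=\tfrac12\bu^TH\bu,\qquad H=\operatorname{diag}(I_\nu,0).
\]
Here $n\le N-1$ is the dimension of the space and $\nu$ is the rank of $A$ on its directions. With $S=\Cov(\br,\br)$, the iteration becomes
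\begin{equation}\label{normal}
\bu_+^{(i)}=\bu^{(i)}-\alpha^{(i)}CH\bu_+^{(i)},\qquad\text{and in particular}\qquad (I+\alpha^{(i)}S)\,\br_+^{(i)}=\br^{(i)} .
\end{equation}
All proofs use this normal form. Define
\[
R_k^2=\avg{|\br_k|^2},\qquad \delta_k=\avg{|S_k^{1/2}\br_{k+1}|^2}.
\]

\begin{proposition}[Dissipation and collapse]\label{prop_diss}
If all factors are at least $1$, then each $|\br_k^{(i)}|$ is nonincreasing, $\|S_k\|\le R_k^2$, $\delta_k\le R_k^4$ and $2\delta_k\le R_k^2-R_{k+1}^2$. In particular $\sum_k\delta_k<\infty$. If also $\bar\alpha<\infty$, then $S_k\to0$.
\end{proposition}

\begin{proof}
By \eqref{normal}, $|\br^{(i)}|^2\ge|\br_+^{(i)}|^2+2|S^{1/2}\br_+^{(i)}|^2$. Together with $\|S\|\le\tr S\le R^2$, this gives the inequalities. Projecting \eqref{normal} on a top eigenvector of $S$ gives $\delta\ge\|S\|^2/(1+\bar\alpha\|S\|)^2$, so $\delta_k\to0$ implies $S_k\to0$.
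\end{proof}

\begin{remark}[What admissibility implies]\label{rem_limit}
Let $\nu=n$ and let the factors be admissible. By Proposition \ref{prop_diss} the ensemble is bounded and collapses, its steps tend to zero, and $\Phi(\ubar_k)=\frac12(R_k^2-\tr S_k)$ converges. A bounded sequence whose steps tend to zero has a connected set of accumulation points \cite{ostrowski}. So the limit set of $\ubar_k$ is a nonempty compact connected subset of a level set of $\J$. Corollary \ref{cor_sets} will show that, for $\nu\ge2$, nothing more can be said about its shape.
\end{remark}

\section{Convergence results below the threshold}\label{sec_conv}

The iteration makes progress as long as the smallest eigenvalue of $S_k$ does not decay too quickly. Proposition \ref{prop_prec} controls this eigenvalue over one step. It also gives a determinant bound that is needed in section \ref{sec_length}. When $S_k$ is invertible, put
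\[
\pi_k=\|S_k^{-1/2}\|,\qquad \varepsilon_k=\theta_k^2\delta_k .
\]

\begin{proposition}[Estimation for $S_{k+1}$]\label{prop_prec}
Let $S$ be invertible. If $\varepsilon<1$, then $S_+$ is invertible. If $\varepsilon\le1/16$, then
\begin{align}
\pi_+&\le(1+4\varepsilon)\Big(\sqrt{\pi^2+2\alpha+\alpha^2\|S\|}+(1+\alpha\|S\|)\,\theta R\Big),\label{pi_step}\\
\det S_+&\le(1+\sqrt\varepsilon)^{2\nu}(1+\|S\|)^{-2}\det S .\label{det_step}
\end{align}
\end{proposition}

\begin{proof}
Let $a^{(i)}=\alpha^{(i)}-\alpha\in[0,\theta]$, $G=I+\alpha S$ and $T=S^{-1/2}G$. From \eqref{normal},
\begin{equation}\label{split}
G\br_+^{(i)}=\br^{(i)}-a^{(i)}S\br_+^{(i)} .
\end{equation}
Let $Z$ and $Y$ be the $\nu\times N$ matrices with columns $N^{-1/2}S^{-1/2}(\br^{(i)}-\bar\br)$ and $N^{-1/2}(a^{(i)}\br_+^{(i)}-\avg{a\br_+})$. Then $ZZ^T=I$, $\|Y\|\le\theta R$, $\|S^{1/2}Y\|\le\sqrt\varepsilon$, and \eqref{split} gives
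\[
TS_+T=(Z-S^{1/2}Y)(Z-S^{1/2}Y)^T .
\]
The singular values of $Z-S^{1/2}Y$ lie in $[1-\sqrt\varepsilon,1+\sqrt\varepsilon]$, and $\det G\ge1+\|S\|$. This proves invertibility and \eqref{det_step}.

Next let $X=S^{1/2}YZ^T+ZY^TS^{1/2}$. Then $TS_+T\succeq I-X$ and $\|X\|\le2\sqrt\varepsilon\le\frac12$, so $(I-X)^{-1}\preceq I+X+2X^2\preceq(1+8\varepsilon)I+X$. Therefore $S_+^{-1}\preceq(1+8\varepsilon)T^2+TXT$. Since $TS^{1/2}=G$,
\[
\pi_+^2\le(1+8\varepsilon)\|T\|^2+2\|G\|\,\theta R\,\|T\|\le(1+4\varepsilon)^2\big(\|T\|+\|G\|\theta R\big)^2 .
\]
The identity $T^2=S^{-1}+2\alpha I+\alpha^2S$ now gives \eqref{pi_step}.
\end{proof}

\begin{theorem}[Convergence of EnKI-MC (II)]\label{thm_conv}
Let $h:[1,\infty)\to(0,\infty)$ be nondecreasing, with $t^{-1/4}h(t)$ nonincreasing for large $t$. Assume that the factors are admissible, that $\theta_k\le h(k)/\sqrt k$, and that
\begin{equation}\label{series}
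\sum_{k\ge1}\frac1{k\,h(k)^2}=\infty .
\end{equation}
Then the following hold for every linear problem and every initial ensemble.
\begin{enumerate}
\item Each member converges, along a path of finite length, to a minimizer of $\J$ over $\D_\infty$.
\item Unless $\J$ is constant on $\D_\infty$, the quantity $k\,\big(\avg{\J(\bu_k)}-\min_{\D_\infty}\J\big)$ lies between two positive constants for large $k$.
\item If $\theta_k^2\avg{\J(\bu_1)}<1$ for all $k$, then $\min_{\D_\infty}\J=\min_{\D_1}\J$.
\end{enumerate}
\end{theorem}

\begin{proof}
For item 3 use the coordinates of $\D_1$. We have $\delta_k\le R_1^2/2\le\avg{\J(\bu_1)}$, so every $S_k$ is invertible by Proposition \ref{prop_prec}. Hence $\D_\infty$ contains a point with $\br=0$.

For items 1 and 2 use the coordinates of $\D_\infty$. If $\nu=0$, the ensemble is eventually stationary. Otherwise $S_k$ is invertible for large $k$, and \eqref{normal} gives
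\begin{equation}\label{R_step}
\frac{R_k}{1+\bar\alpha R_k^2}\le R_{k+1}\le\frac{R_k}{1+\alpha_k\pi_k^{-2}} .
\end{equation}
Constants in this proof may depend on the trajectory but not on $k$.

\emph{Step 1: a bound for $\pi_k$.} We have $\sum\varepsilon_k<\infty$, $S_k\to0$ and $\alpha_k\to1$. Choose $k_1$ with $\D_{k_1}=\D_\infty$ and $\prod_{k\ge k_1}(1+4\varepsilon_k)\le1.1$, and such that $2\alpha_k+\alpha_k^2\|S_k\|\le2.1$ for $k\ge k_1$. Induction on \eqref{pi_step}, using $\sqrt{(x+y)^2+c}\le\sqrt{x^2+c}+y$ for $x,y,c\ge0$, gives
\[
\pi_k\le1.1\Big(\sqrt{\pi_{k_1}^2+2.1(k-k_1)}+2\sum_{k_1\le j<k}\theta_jR_j\Big).
\]
Set $R_j=R_{k_1}$ for $j<k_1$, and introduce the weighted average
\[
\psi_k=\frac1{W_k}\sum_{j\le k}\frac{R_j}{\sqrt j},\qquad W_k=\sum_{j\le k}\frac1{\sqrt j}\in[\sqrt k,2\sqrt k].
\]
Since $R_k$ is nonincreasing, $\psi_k\ge R_k$. Also $W_{k-1}(\psi_{k-1}-\psi_k)=(\psi_k-R_k)/\sqrt k$, and $1.1\sqrt{2.1}<1.6$. Thus, for large $k$,
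\begin{equation}\label{psi}
\pi_k\le\sqrt k\,\big(1.6+4.4\,h(k)\psi_k\big),\qquad \psi_{k-1}-\psi_k\ge\frac{\psi_k-R_k}{2k}\ge0 .
\end{equation}

\emph{Step 2: $\liminf_k h(k)\psi_k=0$.} Suppose instead that $h(k)\psi_k\ge c>0$ for large $k$. By \eqref{psi} there is a constant $K$ with $\pi_k^{-2}\ge x_k:=1/(Kk\,h(k)^2\psi_k^2)$, and $x_k\to0$. If $k$ is large and $R_k\ge\psi_k/2$, then \eqref{R_step} gives
\[
R_k^2-R_{k+1}^2\ge x_kR_k^2\ge\frac1{4Kk\,h(k)^2}.
\]
If $R_k<\psi_k/2$, then \eqref{psi} gives
\[
\psi_{k-1}^2-\psi_k^2\ge\frac{\psi_k^2}{2k}\ge\frac{c^2}{2k\,h(k)^2}.
\]
Both left-hand sides are nonnegative and summable over all large $k$. This contradicts \eqref{series}.

\emph{Step 3: a first rate.} By Step 2 we can pick a large $k_2$ with $h(k_2)\psi_{k_2}\le1/400$. We claim that $R_j\le\psi_{k_2}(k_2/j)^{1/3}$ for all $j\ge k_2$. This holds at $j=k_2$. If it holds for $k_2\le j\le k$, then
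\[
\psi_k\le k^{-1/2}\psi_{k_2}\big(2\sqrt{k_2}+6k_2^{1/3}k^{1/6}\big)\le8\psi_{k_2}(k_2/k)^{1/3}.
\]
Since $h(k)\le h(k_2)(k/k_2)^{1/4}$, we get $h(k)\psi_k\le0.02$, and \eqref{psi} gives $\pi_k^2\le3k$. Hence $R_{k+1}\le R_k/(1+\frac1{3k})\le R_k\,(k/(k+1))^{1/3}$, which proves the claim.

\emph{Step 4: the exact rate.} We now know that $\theta_k=O(k^{-1/4})$, $R_k=O(k^{-1/3})$ and $\pi_k=O(k^{1/2})$. Squaring \eqref{pi_step}, with $\|S_k\|\le R_k^2$ and $\varepsilon_k\le\theta_k^2R_k^4$, gives $\pi_{k+1}^2\le\pi_k^2+2\alpha_k+O(k^{-1/12})$. Let $t_k=\alpha_1+\dots+\alpha_k\sim k$. Then $\pi_k^2\le2t_k+O(k^{11/12})$, so
\[
\log(1+\alpha_k\pi_k^{-2})\ge\tfrac12\log(t_k/t_{k-1})-O(k^{-13/12}).
\]
The upper bound in \eqref{R_step} yields $R_k=O(k^{-1/2})$. The lower bound yields $R_{k+1}^{-2}\le R_k^{-2}+O(1)$. This proves item 2, and it shows that $|\br_{k+1}^{(i)}-\br_k^{(i)}|=O(R_k^3)=O(k^{-3/2})$.

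\emph{Step 5: the unobserved coordinates.} Regress $\bz$ on $\br$. That is, let $B=\Cov(\bz,\br)S^{-1}$ and $\bze^{(i)}=\bz^{(i)}-\bar\bz-B(\br^{(i)}-\bar\br)$, so that $\Cov(\bze,\br)=0$. By \eqref{normal},
\[
\bz_+^{(i)}-\bz^{(i)}=B(\br_+^{(i)}-\br^{(i)}),\qquad\text{hence}\qquad \bz_+^{(i)}-\bar\bz_+=B(\br_+^{(i)}-\bar\br_+)+\bze^{(i)} .
\]
Regression minimizes the mean square residual, so $\avg{|\bze_+|^2}\le\avg{|\bze|^2}$. Using \eqref{split},
\begin{equation}\label{B_step}
B_+-B=\Cov(\bze,\br_+)S_+^{-1}=-\Cov(\bze,a\br_+)\,SG^{-1}S_+^{-1}.
\end{equation}
The norm of this matrix is $O(\theta_kR_k^3\pi_{k+1}^2)=O(k^{-3/4})$. Hence $\|B_k\|=O(k^{1/4})$ and $|\bu_{k+1}^{(i)}-\bu_k^{(i)}|=O(k^{-5/4})$. This is summable, and $\br_k^{(i)}\to0$, which proves item 1.
\end{proof}

The condition in item 3 cannot simply be dropped. For $A=\Sigma=1$ and $\bd=0$, the members $1$ and $2$ with factors $1$ and $6$ both land on $4/5$ in one step.

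\begin{corollary}\label{cor_rule}
For linear problems, the conclusions of Theorem \ref{thm_conv} hold for EnKI-MC (I) with any admissible factors. They also hold for EnKI-MC (II) with the factors of \cite[Algorithm 2]{kwbn}, run without termination.
\end{corollary}

\begin{proof}
In the first case $\theta_k=0$. In the second case each factor starts at $1$ and is refreshed at fixed intervals by
\[
\alpha_{\rm new}=\alpha_{\rm old}+\frac{\zeta(\alpha_{\rm old})-\alpha_{\rm old}}{1-\zeta'(\alpha_{\rm old})},\qquad
\zeta(\alpha)=1+\frac{(\bw^TM^{-1}\bw)(\bw^TM^{-1}AC_kA^TM^{-1}\bw)}{4\delta^{(i)}(k)} .
\]
Here $\bw=\bd-A\bu_k^{(i)}$ and $M=\Sigma+\alpha AC_kA^T$. The parameter $\delta^{(i)}(k)$ is at least a fixed positive multiple of $k-1$, and it is chosen so that $-1<\zeta'\le0$ on $[1,\infty)$ \cite[proof of Proposition 4]{kwbn}. So $\alpha_{\rm new}$ is a convex combination of $\alpha_{\rm old}$ and $\zeta(\alpha_{\rm old})\ge1$, with weight at most $\frac12$ on $\alpha_{\rm old}$. By Proposition \ref{prop_diss}, $\bw$ and $AC_kA^T$ are bounded. Hence $0\le\alpha_{\rm new}-1\le\frac12(\alpha_{\rm old}-1)+O(1/k)$, which gives $\alpha_k^{(i)}=1+O(1/k)$. Theorem \ref{thm_conv} applies with a constant $h$.
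\end{proof}

\section{From covariance correction to steering of the ensemble}\label{sec_steer}

We now show that \eqref{series} cannot be weakened. Consider an ensemble in normal form with invertible covariance $C$, and define
\[
\bg=H\ubar,\quad \bv=C\bg,\quad \by=C^{1/2}\bg,\quad s=|\by|=\sqrt{\bg\cdot\bv},\quad \Hh=C^{1/2}HC^{1/2},\quad \bxi^{(i)}=C^{-1/2}(\bu^{(i)}-\ubar).
\]
To leading order the mean moves by $-\bv$. Since $\avg{\bxi\bxi^T}=I$, we have $|\bxi^{(i)}|\le\sqrt N$. We use factors that depend affinely on the position of the member:
\begin{equation}\label{factors}
\alpha^{(i)}=1+\sqrt N|\bb|+\bb\cdot\bxi^{(i)}\in\big[1,\,1+2\sqrt N|\bb|\big],\qquad \bb\in\R^n .
\end{equation}
They change the covariance by a term of rank at most two. Proposition \ref{prop_steer} shows that this is enough to prescribe the next value of $\bv$ exactly.

\begin{proposition}[One steering step]\label{prop_steer}
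There are $c_0,K_0>0$, depending only on $N$, with the following property. Let $s>0$, $\eta\ge\|\Hh\|$ and $\beta:=s+\eta/s\le c_0$. Let $V:\R^n\to\R^n$ be continuous, and assume that
\begin{equation}\label{test}
|V(\bx)-\bv|_{C^{-1}}\le\eta s\quad\text{on}\quad\mathcal B=\big\{\bx:\ |\bx-\ubar+\bv|\le K_0\beta\big(|\bv|+\eta\|C\|^{1/2}\big)\big\}.
\end{equation}
Then there is $\bb$ with $|\bb|\le5\eta/s$ for which the factors \eqref{factors} give $\ubar_+\in\mathcal B$ and $\bv_+=V(\ubar_+)$. Moreover $C_+$ is invertible and, with constants depending only on $N$,
\begin{align}
C^{-1/2}(\ubar_+-\ubar)&=-(1+\sqrt N|\bb|)\,\by+O(\eta\beta),\label{mean_step}\\
C^{-1/2}C_+C^{-1/2}&=I-2\Hh-\by\bb^T-\bb\by^T+O(\eta\beta),\label{cov_step}\\
C^{1/2}\bg_+&=\by-\Hh\by+O(\eta s\beta).\label{grad_step}
\end{align}
\end{proposition}

\begin{proof}
Take any $\bb$ with $|\bb|\le5\eta/s$. Then $\alpha^{(i)}=1+O(\beta)$, $|\by||\bb|\le5\eta$ and $\eta\le s\beta$. By \eqref{normal}, the increment $\bw^{(i)}=C^{-1/2}(\bu_+^{(i)}-\bu^{(i)})$ is
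\[
\bw^{(i)}=-\alpha^{(i)}(I+\alpha^{(i)}\Hh)^{-1}(\by+\Hh\bxi^{(i)})=-\alpha^{(i)}\by-\Hh\bxi^{(i)}+O(\eta\beta).
\]
Averaging gives \eqref{mean_step}, and so $\ubar_+\in\mathcal B$ for a suitable $K_0$. Subtracting the average gives
\[
C^{-1/2}(\bu_+^{(i)}-\ubar_+)=(I-\Hh-\by\bb^T)\bxi^{(i)}+O(\eta\beta).
\]
This proves \eqref{cov_step}, and invertibility follows for small $c_0$. Next, $C^{1/2}\bg_+=\by+\Hh\avg{\bw}=\by-\Hh\by+O(\eta^2)$, which proves \eqref{grad_step}. Multiplying \eqref{cov_step} by \eqref{grad_step},
\[
C^{-1/2}\bv_+=\by-3\Hh\by-(s^2I+\by\by^T)\bb+O(\eta s\beta).
\]
Since $\by=C^{-1/2}\bv$, the continuous map
\[
\bb\mapsto\bb+(s^2I+\by\by^T)^{-1}C^{-1/2}\big(\bv_+-V(\ubar_+)\big)
\]
takes the value $(s^2I+\by\by^T)^{-1}\big[C^{-1/2}(\bv-V(\ubar_+))-3\Hh\by+O(\eta s\beta)\big]$. By \eqref{test}, this has norm at most $(4+O(\beta))\eta/s\le5\eta/s$ for small $c_0$. Brouwer's theorem gives a fixed point, at which $\bv_+=V(\ubar_+)$.
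\end{proof}

\subsection{Following a prescribed descent curve}

We call $\bga\in C^2([0,\infty);\R^n)$ a \emph{slow descent curve} if
\begin{equation}\label{slow}
f:=-(\Phi\circ\bga)'>0\qquad\text{and}\qquad|\bga'|^2+|\bga''|^2+|f'|\le f/100 .
\end{equation}
Condition \eqref{slow} allows the speed to be of order $\sqrt f$. Since $f$ can be integrable while $\sqrt f$ is not, such a curve can have infinite length. The difficulty in following it is that $\bb$ controls only the vector $C\bg$. The rest of the covariance has to remain nondegenerate by itself, for all time.

\begin{theorem}[Tracking]\label{thm_track}
Let $\bga$ be a slow descent curve with $\bga'(0)=-C_*H\bga(0)$ for a positive definite $C_*$. There are $K'$ and $t_*$, depending only on $\bga$, $C_*$ and $N$, such that the following holds for every real $t_0\ge t_*$. Every ensemble with mean $\bga(0)$ and covariance $C_*/t_0$ has admissible factors for which, with $t=t_0+k-1$ and $\tau=\log(t/t_0)$,
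\[
|\ubar_k-\bga(\tau)|\le t^{-1/4},\qquad 1\le\alpha_k^{(i)}\le1+\frac{K'}{\sqrt{t f(\tau)}}\qquad\text{for all }k\ge1 .
\]
\end{theorem}

\begin{proof}
Since $\Phi\circ\bga$ decreases, $H\bga$ is bounded. From $f\le|H\bga||\bga'|$ and \eqref{slow} it follows that $f$, $\bga'$ and $\bga''$ are bounded. Also, for $t_0\ge1$,
\begin{equation}\label{f_facts}
f(\tau)\ge f(0)\,t^{-1/100},\qquad |H\bga\cdot\bga''|=\big|f'+|H\bga'|^2\big|\le f/100 .
\end{equation}
Fix $\Lambda=\max\{5,\|C_*^{-1}\|\}$ and $K=\max\{4n^2,\ 2\sqrt{\Lambda+1},\ \tr(HC_*)\}$. Define
\[
V_t(\bx)=\big(\bx-\bga(\tau)-\bga'(\tau)\big)/t .
\]
We propagate invertibility of $C$ and the following five statements from $t$ to $t+1$:
\begin{enumerate}
\item[(a)] $\bv=V_t(\ubar)$;
\item[(b)] $|\ubar-\bga(\tau)|\le t^{-1/4}$;
\item[(c)] $\tr(HC)\le K/t$;
\item[(d)] $|\bx|_{C^{-1}}^2\le\Lambda t|\bx|^2$ for all $\bx\perp\bg$;
\item[(e)] $\tr C\le1-t^{-1/4}$.
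\end{enumerate}
They hold at $t=t_0$ when $t_0$ is large. Below, $O(\cdot)$ and $o(\cdot)$ refer to $t\to\infty$ and are uniform in $t_0$ and in the ensemble. Every inequality that needs $t$ to be large therefore holds for all $t\ge t_*$.

\emph{Step 1: sizes.} By (a) and (b), $\bg=H\bga+O(t^{-1/4})$ and $t\bv=-\bga'+O(t^{-1/4})$. By \eqref{slow} and \eqref{f_facts},
\begin{equation}\label{sizes}
ts^2=f\,(1+o(1)),\qquad|\bv|\le\frac{s}{9\sqrt t}.
\end{equation}
Take $\eta=K/t$, which is at least $\|\Hh\|$ by (c). Then $\eta/s\le2K/\sqrt{tf}$ and $\beta=O(t^{-2/5})$. By (e), the ball $\mathcal B$ has radius $O(t^{-7/5})$.

Any vector splits as $\bx=\bx_0+(\bg\cdot\bx)\bv/s^2$ with $\bx_0\perp\bg$. The two parts are orthogonal for the inner product of $C^{-1}$, because $C^{-1}\bv=\bg$. So (d) implies
\begin{equation}\label{norm_bound}
|\bx|_{C^{-1}}^2\le\Lambda t\Big(|\bx|+\frac{|\bg\cdot\bx||\bv|}{s^2}\Big)^2+\frac{(\bg\cdot\bx)^2}{s^2}\qquad\text{for all }\bx .
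\end{equation}

\emph{Step 2: statements (a) and (b).} Let $\tau_+=\log((t+1)/t_0)$, so that $\bga(\tau_+)=\bga+\bga'/t+O(t^{-2})$. For $\bx\in\mathcal B$, (a) gives
\begin{equation}\label{track_err}
\bx-\bga(\tau_+)=(1-1/t)(\ubar-\bga)+O(t^{-7/5}).
\end{equation}
Consequently
\[
\bDe:=V_{t+1}(\bx)-\bv=\int_t^{t+1}(\bga'-\bga'')\big(\log(t'/t_0)\big)\,\frac{dt'}{t'^2}+O(t^{-9/4}).
\]
On the range of integration, $f$ changes by a factor $1+o(1)$ and $H\bga=\bg+O(t^{-1/4})$. By \eqref{slow}, \eqref{f_facts} and \eqref{sizes} we obtain $|\bDe|\le st^{-3/2}$ and $|\bg\cdot\bDe|\le2s^2/t$. Then \eqref{norm_bound} gives
\[
|\bDe|_{C^{-1}}^2\le4(\Lambda+1)s^2/t^2\le\eta^2s^2 .
\]
So Proposition \ref{prop_steer} applies to $V_{t+1}$ and yields (a) at $t+1$. The factors satisfy the stated bound with $K'=20\sqrt NK$, and they tend to $1$ by \eqref{f_facts}. Statement (b) at $t+1$ follows from \eqref{track_err}, since $(1-1/t)t^{-1/4}+O(t^{-7/5})\le(t+1)^{-1/4}$.

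\emph{Step 3: statements (c) and (e).} Since $H^2=H$, we have $|\Hh\by|=|C^{1/2}H\bv|\le\|\Hh\|^{1/2}|\bv|$. Hence $|\bb||\Hh\by|\le K^{3/2}/t^2$. By \eqref{cov_step},
\[
\tr(HC_+)=\tr\Hh-2\tr(\Hh^2)-2\bb\cdot\Hh\by+O(\eta^2\beta)\le\tr\Hh-\frac2n(\tr\Hh)^2+\frac{2K^{3/2}+o(1)}{t^2}.
\]
The function $x-2x^2/n$ is increasing for $x\le n/4$, and $2K^2/n\ge4K^{3/2}$. So the right-hand side is at most $K/t-K/t^2\le K/(t+1)$, which is (c). Similarly, \eqref{cov_step} and $\|C\|\le1$ give
\[
\tr C_+\le\tr C+2|\bb||\bv|+O(\eta\beta)\le\tr C+O(t^{-7/5}),
\]
which preserves (e).

\emph{Step 4: statement (d).} Let $\bx\perp\bg_+$ with $|\bx|=1$. Then
\[
|\bg\cdot\bx|\le|\ubar_+-\ubar|\le|\bv|+O(t^{-7/5})\le\frac{s}{8\sqrt t}.
\]
By \eqref{norm_bound}, $|\bx|_{C^{-1}}^2\le\Lambda t\,(1+\frac1{72t})^2+\frac1{64t}\le\Lambda(t+\frac12)$. Inverting \eqref{cov_step} gives
\[
C^{1/2}C_+^{-1}C^{1/2}=I+2\Hh+\by\bb^T+\bb\by^T+O(\eta\beta).
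\]
Evaluating this quadratic form at $C^{-1/2}\bx$, we find
\begin{align*}
|\bx|_{C_+^{-1}}^2&\le(1+O(t^{-7/5}))\,|\bx|_{C^{-1}}^2+2\bx^TH\bx+2|\bg\cdot\bx|\,|\bb|\,|\bx|_{C^{-1}}\\
&\le\Lambda(t+\tfrac12)+2+o(1)\le\Lambda(t+1).
\end{align*}
This closes the induction.
\end{proof}

\subsection{Prescribing the limit set}

We now choose a curve whose rate of descent $f$ is just large enough for the factors to respect a given bound $h(k)/\sqrt k$. The total decrease $\int f$ is finite, and this is where convergence of the series in \eqref{series} is used.

\begin{theorem}[Long-time behavior beyond the threshold]\label{thm_univ}
Let $h:[1,\infty)\to(0,\infty)$ be nondecreasing with $\sum_k1/(k\,h(k)^2)<\infty$. Let $\{\bu_*^{(i)}\}$ be an ensemble with mean $\ubar_*$, covariance $C_*$ and affine hull $\D$. Assume the following:
\begin{enumerate}
\item $\operatorname{rank}(AC_*A^T)\ge2$.
\item The points $\bx_1,\bx_2,\ldots\in\D$ have a common misfit smaller than $\J(\ubar_*)$, and $|\bx_{j+1}-\bx_j|\to0$.
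\end{enumerate}
Then, for all sufficiently small $\epsilon>0$, the initial ensemble $\bu_1^{(i)}=\ubar_*+\epsilon(\bu_*^{(i)}-\ubar_*)$ has admissible factors with
\[
1\le\alpha_k^{(i)}\le1+h(k)/\sqrt k\quad\text{for all }k,\qquad\text{and}\qquad|\ubar_k-\bx_{j(k)}|\to0
\]
for some nondecreasing surjection $j:\mathbb N\to\mathbb N$.
\end{theorem}

\begin{proof}
Use the normal form on $\D$. Then $\nu\ge2$ and $\ell:=\Phi(\bx_j)\in[0,\Phi(\ubar_*))$.

\emph{Step 1: the rate of descent.} The function $F(\tau)=h(e^\tau)^{-2}$ is nonincreasing and integrable on $[0,\infty)$. The function $F_1(\tau)=F(\tau)\big(\int_\tau^\infty F\big)^{-1/2}+(1+\tau)^{-2}$ is also integrable. Let
\[
\varphi(\tau)=c\int_0^\infty e^{-|\tau-\tau'|}F_1(\tau')\,d\tau',
\]
with $c>0$ chosen so that $\int_0^\infty\varphi=\Phi(\ubar_*)-\ell$. Then $\varphi$ is positive, bounded and $C^1$, with $|\varphi'|\le\varphi$. For $\tau\ge1$, integration over $[\tau-1,\tau]$ gives
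\[
\varphi(\tau)\ge\frac ce\Big(F(\tau)\Big(\int_{\tau-1}^\infty F\Big)^{-1/2}+(1+\tau)^{-2}\Big).
\]
Hence $\varphi/F\to\infty$ and $\int_0^\infty\sqrt\varphi=\infty$. Define
\[
\rho(\tau)=\Big(2\ell+2\int_\tau^\infty\varphi\Big)^{1/2},\qquad\chi(\tau)=\int_0^\tau\sqrt\varphi .
\]
From $|\varphi'|\le\varphi$ we get $\int_\tau^\infty\varphi\ge\varphi(\tau)$, so $\rho^2\ge2\varphi$. Therefore $\rho'=-\varphi/\rho$, $\rho''=-\varphi'/\rho-\varphi^2/\rho^3$, $\chi'$ and $\chi''$ are all $O(\sqrt\varphi)$.

\emph{Step 2: the curve.} Write $\bx_j=(\sqrt{2\ell}\,\be_j,\bz_j)$ with unit vectors $\be_j$, taken constant if $\ell=0$. The manifold $\mathbb S^{\nu-1}\times\R^{n-\nu}$ is connected. Choose a $C^2$ path $(\be,\bz)$ in it, defined on $[0,\infty)$, as follows. On $[j,j+1]$, $j\ge1$, it runs from $(\be_j,\bz_j)$ to $(\be_{j+1},\bz_{j+1})$ along a shortest geodesic, with a fixed smooth parametrization that is constant near the endpoints. The lengths of these geodesics tend to zero, so the first two derivatives of the path are bounded. Put
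\[
\bga_0(\tau)=\big(\rho(\tau)\,\be(\chi(\tau)),\ \bz(\chi(\tau))\big),\qquad\text{so that}\quad-(\Phi\circ\bga_0)'=\varphi .
\]
Choose the piece of the path on $[0,1]$ so that
\[
\bga_0(0)=\ubar_*,\qquad\bga_0'(0)=-\kappa\,C_*H\ubar_*,\qquad\kappa=\varphi(0)/(\ubar_*^THC_*H\ubar_*).
\]
This is possible because $\rho(0)=|H\ubar_*|$, the value of $\kappa$ matches the component of $\bga_0'(0)$ along $H\ubar_*$, and the other components are set freely by $(\be'(0),\bz'(0))$.

By Step 1, $|\bga_0'|^2+|\bga_0''|^2+|\varphi'|\le M\varphi$ for some $M\ge1$. With $L=100M$, the curve $\bga(\tau)=\bga_0(\tau/L)$ is a slow descent curve, and $f(\tau)=\varphi(\tau/L)/L$. Since $F$ is nonincreasing, $f/F\to\infty$. Apply Theorem \ref{thm_track} with the matrix $\kappa C_*/L$ and $t_0=\kappa/(L\epsilon^2)$.

\emph{Step 3: the bound on the factors.} Choose $\tau_1$ such that $f\ge K'^2F$ on $[\tau_1,\infty)$. Note that $e^\tau=t/t_0\le k\le t$. For $\tau\ge\tau_1$ we get
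\[
K'/\sqrt{tf}\le h(e^\tau)/\sqrt t\le h(k)/\sqrt k .
\]
For $\tau<\tau_1$ we have $K'/\sqrt{tf}\le K''/\sqrt t$, with $K''$ independent of $t_0$. Since $h\to\infty$, this is at most $h(k)/\sqrt k$ for all $k$ outside a fixed finite set. It is so on that set too when $t_0$ is large.

Finally let $j(k)=\max\{1,\lfloor\chi(\tau/L)\rfloor\}$. The quantity $\chi(\tau/L)$ increases from $0$ to $\infty$ in steps of size $O(1/t_0)$, so $j$ is a nondecreasing surjection. Since $\rho\to\sqrt{2\ell}$ and the geodesics shrink, $|\bga(\tau)-\bx_{j(k)}|\to0$. Theorem \ref{thm_track} gives $|\ubar_k-\bga(\tau)|\to0$, which completes the proof.
\end{proof}

\begin{corollary}[Limit sets and escape]\label{cor_sets}
Let $h$ and the ensemble be as in Theorem \ref{thm_univ}, with $\operatorname{rank}(AC_*A^T)\ge2$ and $\J(\ubar_*)>\min_\D\J$. For each outcome below and all sufficiently small $\epsilon$, depending on the outcome, it is produced by admissible factors in $[1,1+h(k)/\sqrt k]$.
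\begin{enumerate}
\item The accumulation points of $\ubar_k$ form any given nonempty compact connected subset of $\{\bu\in\D:\J(\bu)=\ell\}$, where $\ell<\J(\ubar_*)$.
\item $\ubar_k$ converges to any given minimizer of $\J$ over $\D$.
\item If that minimizer is not unique, $\J(\ubar_k)\to\min_\D\J$ while $|\ubar_k|\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Fix a point of the compact connected set. For each $q\in\mathbb N$, the set contains a finite $1/q$-dense chain with steps at most $1/q$ that starts and ends at this point. Concatenate these chains to obtain $(\bx_j)$, which proves item 1. Item 2 is the case of a single point. For item 3, take $\bx_j=\bx+\sqrt j\,\be$, where $\bx+\R\be$ is a line of minimizers.
\end{proof}

\begin{corollary}[Sharp threshold]\label{cor_sharp}
Let $h$ be positive and nondecreasing, with $t^{-1/4}h(t)$ nonincreasing for large $t$. The iteration \eqref{iter} converges for all linear problems, all initial ensembles and all admissible factors with $\theta_k\le h(k)/\sqrt k$ if and only if \eqref{series} holds.
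\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{thm_conv}. For necessity, apply Corollary \ref{cor_sets} to a circle centered at the origin, with $A=\Sigma=I_2$, $\bd=0$ and $N=3$.
\end{proof}

\begin{remark}[Implicit regularization]
For a common factor, \eqref{B_step} shows that the regression matrix $B$ never changes. The mean then converges to $(0,\bar\bz_1-B\bar\br_1)$ for all admissible factors. This is the minimizer nearest to $\ubar_1$ in the norm of $C_1^{-1}$, as in \cite{bw}. In the setting of Corollary \ref{cor_sets}, unequal factors remove this selection principle completely, and only the subspace property remains. Krishnanunni et al.\ ask why EnKI-MC (II) was more accurate in their experiments. Our results do not answer that question, but they show that an answer must use more about the factors than \eqref{adm}.
\end{remark}

\section{Sharp bounds on the path length}\label{sec_length}

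The motion in Theorem \ref{thm_univ} takes place on the time scale $\log k$. Further from the threshold, the mean can travel a distance that grows like a power of $k$. Let
\[
L_k=\sum_{j<k}\big|\Sigma^{-1/2}A(\ubar_{j+1}-\ubar_j)\big|
\]
be the length of its path in data space. In normal form the summands are $|\bar\br_{j+1}-\bar\br_j|$.

\begin{theorem}[Optimal exponent for the path length]\label{thm_length}
Let $0\le a<1/2$.
\begin{enumerate}
\item For every linear problem and initial ensemble, admissible factors with $\theta_k=O(k^{-a})$ give $L_k=o(k^{(1-2a)/4})$.
\item Let $A=\Sigma=I_2$, $\bd=0$, $N\ge3$ and $0<p<(1-2a)/4$. There are an initial ensemble and admissible factors in $[1,1+k^{-a}]$ such that $C_k\to0$, $|\ubar_k|$ has a positive limit, and the total angle through which $\ubar_k$ turns about the origin is asymptotic to $k^p/p$. In particular, $L_k/k^p$ has a positive limit.
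\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bound.} Use the coordinates of $\D_\infty$, with $\nu\ge1$, and start at an index $k_1$ after which Proposition \ref{prop_prec} applies. By \eqref{pi_step}, $\pi_{k+1}\le(1+4\varepsilon_k)(\pi_k+O(1))$, so $\pi_k=O(k)$. Hence $\log\det S_k\ge-O(\log k)$. Summing the logarithm of \eqref{det_step} gives
\[
\sum_{k_1\le j<k}\log(1+\|S_j\|)\le\nu\sum_{k_1\le j<k}\theta_j\sqrt{\delta_j}+O(\log k).
\]
The $\|S_j\|$ are bounded and $\sum\delta_j<\infty$. By the Cauchy--Schwarz inequality, $\sum_{k_1\le j<k}\|S_j\|=O(k^{(1-2a)/2})$. From \eqref{normal}, $|\bar\br_{j+1}-\bar\br_j|\le\bar\alpha\|S_j\|^{1/2}\delta_j^{1/2}$. A second use of Cauchy--Schwarz gives, uniformly in $k\ge l\ge k_1$,
\[
L_k\le L_l+O(k^{(1-2a)/4})\Big(\sum_{j\ge l}\delta_j\Big)^{1/2}.
\]
Dividing by $k^{(1-2a)/4}$ and letting $k\to\infty$ and then $l\to\infty$ proves item 1.

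\emph{The orbit.} Choose $\kappa>0$ with $2p-\frac12+\frac32\kappa<-a$. For $t=t_0+k-1$, with $t_0$ large, put
\[
\sigma_t=t^{-1-\kappa},\qquad\omega_t=t^{p-1},\qquad c_t=\omega_t^2/\sigma_t=t^{2p-1+\kappa}.
\]
We omit the subscript $t$ when possible. As $t\to\infty$,
\begin{equation}\label{scales}
\sigma=o(\omega),\qquad\omega=o(c),\qquad1/t=o(c),\qquad c/\sqrt\sigma=o(t^{-a}).
\end{equation}
Let $Q$ be the clockwise quarter turn, and let $V_t(\bx)=\sigma_t\bx+\omega_tQ\bx$. Here $H=I$, so $\bg=\ubar$ and $\Hh=C$. We propagate the statements
\begin{equation}\label{orbit_ind}
C\ubar=V_t(\ubar),\qquad\tfrac12\le|\ubar|\le2,\qquad D:=\det C/\sigma\in[c/2,\,2c].
\end{equation}
The first statement means that, in the orthonormal basis $(\ubar,Q\ubar)/|\ubar|$,
\[
C=\begin{pmatrix}\sigma&\omega\\ \omega&c+D\end{pmatrix}.
\]
We start with $|\ubar|=1$ and $D=c$. For any $N\ge3$ there are $N$ points with this mean and covariance. As before, all error terms below are uniform in $t_0$.

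Assume \eqref{orbit_ind}. Then $\|C\|\le4c$, $s^2=\sigma|\ubar|^2$ and $|\bv|^2=s^2(\sigma+c)$. Take $\eta=Kc$, where $K\ge4$ is an absolute constant fixed below. By \eqref{scales}, $\beta=o(t^{-a})$ and $\eta\|C\|^{1/2}\le2K\omega c/\sqrt\sigma=o(\omega)$. So $\mathcal B$ has radius $o(\omega)$, and $|\bx-\ubar|\le3\omega$ on $\mathcal B$. For such $\bx$, consider
\[
\bDe=V_{t+1}(\bx)-\bv=(\sigma_{t+1}-\sigma_t)\ubar+(\omega_{t+1}-\omega_t)Q\ubar+V_{t+1}(\bx-\ubar).
\]
Its components in the above basis are $\Delta_1=O(\sigma/t+\omega^2)=O(c\sigma)$ and $\Delta_2=O(\omega/t+\omega^2)=O(c\omega)$, with absolute constants. Therefore
\[
|\bDe|_{C^{-1}}^2=\frac{\Delta_1^2}{\sigma}+\frac{(\Delta_2-\omega\Delta_1/\sigma)^2}{D}=O(c^2\sigma),
\]
which is at most $\eta^2s^2$ for a large absolute $K$. Proposition \ref{prop_steer} gives $C_+\ubar_+=V_{t+1}(\ubar_+)$ with factors $1+o(t^{-a})$. These are admissible, and they are at most $1+k^{-a}$ when $t_0$ is large.

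By \eqref{mean_step}, $\ubar\cdot(\ubar_+-\ubar)=\by\cdot C^{-1/2}(\ubar_+-\ubar)=O(s^2)$. Hence $|\ubar_+|^2-|\ubar|^2=O(\sigma+\omega^2)=O(\sigma)$. The sum of the $\sigma_t$ is $O(t_0^{-\kappa})$. So $|\ubar|$ stays in $[\frac12,2]$, and it converges.

It remains to control $D=|\ubar|^2\det C/s^2$. From \eqref{cov_step} and \eqref{grad_step}, with $s_+^2=\bg_+^TC_+\bg_+$ and $\by^TC\by=|\bv|^2$,
\[
\frac{\det C_+}{\det C}=1-2(c+D)-2\by\cdot\bb+o(c),\qquad\frac{s_+^2}{s^2}=1-4c-2\by\cdot\bb+o(c).
\]
The control $\bb$ cancels in the quotient. Both $|\ubar_+|^2/|\ubar|^2$ and $c_{t+1}/c_t$ equal $1+o(c)$. So $X=D/c$ satisfies
\[
X_+=X\big(1+2c(1-X)+o(c)\big).
\]
For large $t$, $X$ increases when it lies in $[\frac12,\frac34]$, decreases when it lies in $[\frac32,2]$, and always changes by $O(c)$. It therefore stays in $[\frac12,2]$, which closes the induction.

Finally, $\|C\|\le4c\to0$, and $\ubar_+\in\mathcal B$ gives $\ubar_+-\ubar=-\omega Q\ubar+o(\omega)$. The angle increases by $\omega_t(1+o(1))$ at each step, and the step has length $|\ubar|\,\omega_t(1+o(1))$. Summing over the steps proves item 2.
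\end{proof}

\begin{remark}[Comparison with the convergence theorem for EnKI-MC (I)]
Theorem 2 of \cite{kwbn} has four hypotheses: vanilla EnKI converges and collapses, the factor is admissible, the iterates are bounded, and the vanilla map satisfies a contraction inequality along the trajectory. Corollary \ref{cor_rule} shows that admissibility alone gives convergence for a common factor. In the orbit of Theorem \ref{thm_length}, the first three hypotheses hold, with admissibility for each member, and the ensemble collapses, yet no member converges. This does not contradict \cite{kwbn}, since the factors are unequal and the contraction inequality is not assumed.
\end{remark}

\begin{remark}[Related work on nonconvergent descent methods]\label{rem_related}
Descent trajectories that spiral onto a curve are classical; see Absil et al.\ \cite{ama}. Bolte and Pauwels \cite{bp} give nonconvergent examples for several methods on convex problems. Mascarenhas \cite{masc} does so for the BFGS and Gauss--Newton methods, and Liu et al.\ \cite{dfp} study nonconvergence of the DFP method by writing its metric in a polar frame, as we do for $C$ above. Such constructions typically tailor the objective or the geometry to the desired trajectory. Here the objective is a given quadratic, and the metric must be the sample covariance of the moving points themselves. Our strategy of prescribing an output and then proving stability of the remaining variables is the zero dynamics viewpoint of nonlinear control \cite{isidori}. For equal factors, \eqref{pi_step} reduces to a bound given by the eigenvalue recursion of Qian and Beattie \cite{qb}.
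\end{remark}

\section{Conclusion}

For linear problems with unperturbed data, we determined how far convergence extends from a common covariance correction to ensemble specific corrections that tend to one. Within the regular class of Corollary \ref{cor_sharp}, a gap bound $h(k)/\sqrt k$ guarantees convergence exactly when $\sum_k1/(kh(k)^2)$ diverges. The rule of \cite{kwbn} has gap $O(1/k)$, so the gap could be enlarged to order $\sqrt{(\log k)/k}$ without losing convergence. By Theorem \ref{thm_conv}, this would not improve the order $1/k$ of the average excess misfit. Beyond the threshold, in rank at least two, designed factors give a concentrated ensemble any compact connected limit set in a lower level set of the misfit. For gaps $O(k^{-a})$ with $0\le a<1/2$, the optimal growth exponent of the path length in data space is $(1-2a)/4$. Whether the same threshold holds for nonlinear forward maps or for perturbed observations is left open.

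\end{document}
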